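# Link Failure Detection in Multi-hop Control Networks beyond Trees: a Square-Root Law for the Detection Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Multi-hop Control Network (MCN), the actuation and sensing data of a plant are relayed by two acyclic wireless networks whose nodes forward weighted sums. For SISO plants, the known observer-based conditions for isolating all link failures require a tree on the sensing side and no failures on the actuation side. We consider permanent failures in which the missing data are replaced by constants, or by bounded signals independent of a random test input. For every topology and scheduling, and every nonzero sampled plant, we design constant positive link weights that allow failures in both networks to be identified, up to the set of surviving routes. We also determine the best separation between the normalized static gains of different failures, which governs the tolerable noise. If the cyclomatic number is $\beta\ge2$ and at most $r\ge 2$ links fail, its worst case over topologies is $\exp(-\Theta(\sqrt{\beta\min\{r,\beta\}}))$. For $r=1$ and one terminating node it is $\Theta(\beta^{-2})$. With no bound on the number of failures, the separation equals $1$ exactly for trees.

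## I. Introduction

A wireless control loop often reaches its actuator and its sensor through several relay nodes. Sending the same data along many paths keeps the loop closed when some radio links are lost. However, each loss changes the gains and delays seen by the controller, which must find out what has happened in order to select a suitable control law. A formal model of such Multi-hop Control Networks (MCNs), including scheduling and routing, was given in [2], and their stabilizability under link failures was studied in [3].

D'Innocenzo, Di Benedetto and Serra [1] treat link failure detection in a SISO MCN by the geometric method of [4], which requires one linear residual generator per failure and leaves the failure signals unrestricted. If the controllability network $G_{\mathcal R}$ is a single hop, they find the problem solvable exactly when the scheduled observability network $G_{\mathcal O}$ is a tree with one terminating node per path [1, Theorems 6 and 7]. If both networks are multi-hop, they find it unsolvable [1, Theorem 9]. They ask what can be done when the number of simultaneous failures is bounded, or when some paths are secure.

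In this paper we remove both topological restrictions, and we determine the price of doing so. We assume that failures are permanent and that the controller can apply a short test input. The data missing from a failed link may be replaced by zero or by the last received value, which are the two protocols described in [1]. They may also be replaced by any bounded signal that is independent of the random sign of the test. The negative results of [1] concern unrestricted signals and are not contradicted.

Failures can only be identified up to the set of surviving routes. We measure robustness by the *margin* $\sigma_r$, the least distance between the normalized static gains of two inequivalent configurations of at most $r$ failures. Let $\beta$ be the sum of the cyclomatic numbers of the two networks, so that the positive case of [1] has $\beta=0$. Our main result, Theorem 6, shows that for $\beta\geq2$, $r\ge2$ and $\rho=\min\{r,\beta\}$,

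$$
\exp\big(-14\sqrt{\rho\beta}\big)\ \le\ \inf_{\text{topologies}}\ \ \sup_{\text{positive weights}}\ \sigma_r\ \le\ 2^{-\sqrt{\rho\beta}/8}.
$$

The lower bound is achieved by a randomized polynomial-time design that depends neither on the plant nor on the scheduling. The upper bound holds for every scheduling, even if whole impulse responses are compared. For one failure and one terminating node the worst-case margin is $\Theta(\beta^{-2})$ (Theorem 3), so the second failure changes the nature of the problem. For any number of failures, the tree condition reappears as the condition for margin $1$ (Theorem 7).

The line of [1] was continued in [5] and, for MIMO plants with faulty or malicious nodes, in [6], [7]. In [6], isolating $r$ arbitrary failure signals requires $r$ vertex-disjoint paths to the outputs, so one output isolates at most one such signal. Exact and generic distinguishability of topology changes in networked linear systems are studied in [8], [9], [10].

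The closest earlier work is by Ho, Leong, Chang, Wen and Koetter [11]. They show that random linear network codes over a finite field distinguish link failure patterns, and they bound the field size. The qualitative principle that generic weights reveal failures is theirs; see [12], [13] for further developments. Over a finite field, a union bound over pairs of configurations makes $O(r\log|E|)$ bits per symbol sufficient, where $E$ is the set of links. A MCN carries real signals, and a nonzero difference can be too small to measure. Our results show that the corresponding precision $\log(1/\sigma_r)$ has worst-case order $\sqrt{\rho\beta}$ for $r\ge2$. To our knowledge, neither side of this estimate was known.

The design borrows three ideas: the decomposition of replacement paths into shortest paths [14], the counting of branching events between shortest paths [15], and Laplace's rule for sequential prediction [16]. The residual is a parity relation [17], and its random sign is a form of watermarking [18].

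## II. Modeling of MCNs

We use the model of [1], with one or more terminating nodes. Time is divided into frames, indexed by $k$, and each frame into slots.

**Definition 1.** A SISO MCN consists of the following.

- A SISO LTI plant, whose discretization at the frame rate has order $n_{\mathcal P}$ and transfer function $P_T$.
- An acyclic graph $G_{\mathcal R}$ from the controller node to the actuator node.
- An acyclic graph $G_{\mathcal O}$ from the sensor node to terminating nodes $v_1,\dots,v_{n_S}$. These have no outgoing links and are read by the controller.
- A scheduling, which assigns to each link one slot, the same in every frame.
- A constant weight $w_e>0$ for each link $e$.

Only scheduled links are included, and each link is assumed to lie on a path from the first node of its graph to the actuator or to a terminating node.

A node keeps one register per incoming link. In its slot, the link $e=(v,v')$ writes into its register at $v'$ the sum of the registers of $v$, multiplied by $w_e$. The controller and the sensor hold their values for a whole frame. The actuator and the terminating nodes read the sum of their registers at the start of the next frame.

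A path therefore multiplies its input by the product of its weights. It delays the input by one frame, plus one frame for each link whose slot is not later than that of the preceding link. We call a scheduling *ordered* if the slots increase along every path of each network.

**Definition 2.** Let $G=(V,E)$ be obtained from $G_{\mathcal R}$ and $G_{\mathcal O}$ by identifying the actuator node with the sensor node, and let $s$ be the controller node of $G_{\mathcal R}$. A *route* is a path $Q$ from $s$ to a terminating node. Its weight is $w(Q)=\prod_{e\in Q}w_e$, and its delay $d(Q)$ is the sum of the delays of its two parts. With $d_v$ the in-degree of $v$, the *redundancy* of the MCN is

$$
\beta=|E|-|V|+1=\sum_{v\ne s}(d_v-1).
$$

A node with $d_v\ge2$ is a *merging node*, and its incoming links are *merging links*.

Thus $\beta=0$ if and only if $G$ is a tree rooted at $s$. The next lemma bounds the relevant counts in terms of $\beta$ alone.

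**Lemma 1.** (i) There are at most $\beta$ merging nodes and at most $2\beta$ merging links. Moreover $\prod_{v\neq s} d_v\le 2^\beta$, so at most $2^\beta$ routes end at any terminating node.

(ii) For $v\ne s$, the links on paths from $s$ to $v$ can be partitioned into at most $3\beta+1$ *chains*, such that every path from $s$ to $v$ uses either all or none of the links of each chain.

*Proof.* (i) For $d\ge 2$ we have $1\le d-1$, $d\le2(d-1)$ and $d\le2^{d-1}$. A route to a given node is determined by a choice of one incoming link at each node.

(ii) In the union of the paths from $s$ to $v$, suppress all nodes with in-degree and out-degree one. The arcs of the resulting multigraph are the chains. If it has $n'$ nodes and $m'$ arcs, then $m'-n'+1\le\beta$. All its nodes except $s$ and $v$ have degree at least three, so $2m'\ge3(n'-2)+2$. These two inequalities give $m'\le3\beta+1$. ∎

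A *configuration* is a set $f\subseteq E$ of links that fail permanently. From some frame $k_0$ on, the register of each $e\in f$ receives a *substitute* $m_e(k)$ in place of the transmitted value. Setting the register to zero and holding its last value both give constant substitutes.

A route *survives* $f$ if it contains no link of $f$. With $q=z^{-1}$, let

$$
\Gamma_{f,i}(q)=\sum_{Q\text{ to }v_i\text{ surviving }f}w(Q)\,q^{d(Q)},\qquad g_{f,i}=\Gamma_{f,i}(1).
$$

The transfer function from the control input $u$ to the value read at $v_i$ is $\Gamma_{f,i}P_T$. The static gain $g_{f,i}$ does not depend on the scheduling. The measurement $y_i$ is the value read at $v_i$ plus a noise $\nu_i$.

**Definition 3.** Two configurations are *equivalent*, written $f\sim f'$, if the same routes survive them. To *identify* $f$ is to determine its equivalence class.

Starting from rest with zero substitutes, equivalent configurations produce the same outputs for every input. No finer identification is therefore possible in general. The class of $f$ is determined by the set of links that lie on surviving routes, since a route survives exactly when all its links belong to this set.

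## III. Fault Detection on MCNs

In this section we first relate identification to a separation property of the weights, and then design the weights. We write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a polynomial or power series in $q$.

**Definition 4.** For $r\in\{1,2,\dots,\infty\}$, the *margin* and the *dynamic margin* are

$$
\sigma_r=\min\ \max_i\frac{|g_{f,i}-g_{f',i}|}{g_{\varnothing,i}},\qquad
\bar\sigma_r=\min\ \max_i\frac{\|\Gamma_{f,i}-\Gamma_{f',i}\|_1}{g_{\varnothing,i}},
$$

where the minima range over all $f\not\sim f'$ with $|f|,|f'|\le r$.

Clearly $\sigma_r\le\bar\sigma_r\le1$. Rescaling the links that enter $v_i$ by a common factor changes neither margin. For the next proposition we may therefore assume that $g_{\varnothing,i}=1$ for all $i$.

Suppose that $P_T\ne0$. Write $P_T=b(q)/a(q)$, where $a(q)=\det(I-qA_{\mathcal P})$ and $A_{\mathcal P}$ is the state matrix of the sampled plant. Factor $(1-q)b(q)=(1-q)^\mu c(q)$ with $c(1)\ne0$. Let $D$ be the largest route delay and $L=D+n_{\mathcal P}+1$.

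A *test* at frame $\tau\ge k_0+L$ with sign $\xi=\pm1$ sets $u(\tau)=\xi$ and $u(k)=0$ for $0<|k-\tau|\le L$. Its residuals are

$$
\hat g_i=\frac{(-1)^\mu\,\xi}{c(1)}\sum_{j=0}^{L}\binom j\mu\big[(1-q)a(q)y_i\big](\tau+j).\tag{1}
$$

The *decision rule* returns a configuration $\hat f$ with $|\hat f|\le r$ that minimizes $\max_i|\hat g_i-g_{\hat f,i}|$. Outside the tests the input is arbitrary.

**Proposition 2.** Let $P_T\ne0$, $|f|\le r$ and $|\nu_i(k)|\le\varepsilon$, and put $\Lambda=2\|a\|_1\binom{L+1}{\mu+1}/|c(1)|$.

(i) If the substitutes are constant and $\varepsilon<\sigma_r/(2\Lambda)$, one test identifies $f$, whatever the initial state.

(ii) Let $\sigma_r>0$ and let the substitutes be arbitrary bounded signals. Perform $J$ disjoint tests at fixed frames, with independent uniform signs that are also independent of $f$, of the substitutes and of the noise. The averaged residuals identify $f$ with probability at least $1-2n_S\exp(-J\sigma_r^2/(8Z^2))$. The constant $Z$ depends only on the MCN and on the bounds for the substitutes and the noise.

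(iii) If $P_T$ is stable, $|u(k)|\le1$ and $\varepsilon\ge\bar\sigma_r\|P_T\|_1/2$, then no algorithm identifies all configurations of at most $r$ failures, however long it observes the system.

*Proof.* The plant satisfies the difference equation with coefficients $a,b$ for every initial state, and the networks have finite memory. Hence, for $k\ge k_0+L$,

$$
(1-q)a\,y_i=(1-q)^\mu c\,\Gamma_{f,i}\,u+\zeta_i,\qquad
\zeta_i=(1-q)\Big(a\,\nu_i+\sum_{e\in f}H_{f,i,e}\,m_e\Big),
$$

where the $H_{f,i,e}$ are polynomials in $q$.

The polynomial $F=(1-q)^\mu c\,\Gamma_{f,i}$ has degree at most $L$. During a test, $[Fu](\tau+j)=\xi F_j$ for $0\le j\le L$, where $F_j$ is the coefficient of $q^j$. Since

$$
\sum_j\binom j\mu F_j=\frac{F^{(\mu)}(1)}{\mu!}=(-1)^\mu c(1)\,g_{f,i},
$$

equation (1) gives

$$
\hat g_i-g_{f,i}=\xi\cdot\frac{(-1)^\mu}{c(1)}\sum_{j=0}^L\binom j\mu\zeta_i(\tau+j).\tag{2}
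$$

If all these errors are smaller than $\sigma_r/2$ in modulus, then $\max_i|g_{\hat f,i}-g_{f,i}|<\sigma_r$, and so $\hat f\sim f$.

(i) The factor $1-q$ annihilates constant substitutes. Thus $|\zeta_i|\le2\|a\|_1\varepsilon$, and (2) is at most $\Lambda\varepsilon$ in modulus.

(ii) The factor multiplying $\xi$ in (2) is bounded by a constant $Z$ and is independent of the signs. Condition on these factors, and apply Hoeffding's inequality and a union bound over $i$.

(iii) Let $f,f'$ attain $\bar\sigma_r$, and start from rest with zero substitutes. For every admissible input, even an adaptive one, the signal $\frac12(\Gamma_{f,i}+\Gamma_{f',i})P_Tu$ is within $\varepsilon$ of both noiseless outputs. It is therefore a possible measurement under both configurations. ∎

For fixed $P_T$, the constant $\Lambda$ is polynomial in $D$. Lower bounds on $\sigma_r$ thus give noise levels that can be tolerated. For stable plants, upper bounds on $\bar\sigma_r$ give noise levels that cannot. We consider in turn one failure, at most $r$ failures, and any number of failures.

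### A. One failure

The following theorem shows that a single failure can always be identified with a polynomial margin.

**Theorem 3.** Let $n_S=1$.

(i) For every MCN, weights with $\sigma_1\ge(3\beta+2)^{-2}$ can be computed in polynomial time.

(ii) For every $\beta\geq1$ there is a topology of redundancy $\beta$ such that $\bar\sigma_1\le8/(\beta+1)^2$ for all weights and schedulings.

*Proof.* (**design**) By Lemma 1(ii), the configurations with at most one link form at most $3\beta+2$ classes. There are thus $A\le\binom{3\beta+2}2$ pairs of classes. For each pair choose a route that *separates* it, that is, survives exactly one of the two. Call these routes $Q_1,\dots,Q_A$.

Given positive integers $\lambda_j$, let $h_f$ be the sum of the $\lambda_j$ such that $Q_j$ survives $f$. Assign each pair to the largest $j$ such that $Q_j$ separates it, and let $A_j$ be the number of pairs assigned to $j$. Once $\lambda_1,\dots,\lambda_{j-1}$ are fixed, each of these pairs has $h_f=h_{f'}$ for at most one value of $\lambda_j$. We can therefore choose successively $\lambda_j\le1+A_j$ so that different classes have different $h_f$. Then $S=\sum_j\lambda_j\le2A\le(3\beta+2)^2$.

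Let $x_e=\sum_{j:e\in Q_j}\lambda_j$, which is positive because $\{e\}\not\sim\varnothing$. Let $x_v$ be the sum of $x_e$ over the links entering $v$, and set $w_e=x_e/x_v$ for each such link.

The paths from $s$ to any node have total weight $1$. By flow conservation and backward induction, the paths from $v\ne s$ to the terminating node have total weight $x_v/S$. The routes through $e$ therefore have total weight $x_e/S$. Hence $g_{f,1}=h_f/S$ for $|f|\le1$, and $\sigma_1\ge1/S$.

(**optimality**) Let $G_{\mathcal R}$ be one link and let $G_{\mathcal O}$ consist of $\beta+1$ internally disjoint two-hop paths. The routes have at most two different delays, so $h\ge(\beta+1)/2$ of them share the same delay. Their normalized weights are at least $\bar\sigma_1$ and differ pairwise by at least $\bar\sigma_1$. They sum to at most $1$, so $\bar\sigma_1h^2/2\le1$. ∎

### B. At most $r$ failures

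A large margin requires that, after any $r$ failures, every link still in use carries enough weight. We first find a family of routes that witnesses this, and then give all its members a large weight simultaneously.

Assign length $2^j$ to the $j$-th link, so that shortest paths are unique, and call the shortest paths *canonical*. Empty paths are canonical, and so are subpaths of canonical paths. Let $\mathcal Q_\kappa$ be the set of routes on which at most $\kappa$ links can be *marked* so that every subpath without marked links is canonical. Two routes *merge* at $v$ if both enter $v$, through different links.

**Lemma 4.** (i) If $|f|\le r$ and $e$ lies on a route to $v_i$ that survives $f$, then $e$ lies on such a route that belongs to $\mathcal Q_{r+1}$.

(ii) Any two routes of $\mathcal Q_\kappa$ merge at no more than $2\kappa$ nodes.

*Proof.* (i) Number the nodes in topological order. Let $Q$ be the shortest route to $v_i$ that contains $e$ and survives $f$. Mark $e$. For each link of $f$, with tail $x$, also mark the link $(v,v')$ of $Q$ with $v\le x<v'$, if there is one. At most $r+1$ links are marked.

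Consider a subpath of $Q$ from $v$ to $v'$ without marked links. No link of $f$ has its tail in $[v,v')$, so the canonical path from $v$ to $v'$ avoids $f$. Substituting it gives a surviving route through $e$. By the minimality of $Q$, the subpath is canonical.

(ii) Let the routes merge at $x_1<\dots<x_t$, and put $x_0=s$. Their subpaths from $x_{j-1}$ to $x_j$ end with different links, so they are not both canonical. One of them therefore contains a marked link. Different values of $j$ use different marks, so $t\le2\kappa$. ∎

We will use twice the following inequality for nonnegative integers:

$$
\binom{x+y}{y}=\sum_j\binom xj\binom yj\le\sum_j\frac{(xy)^j}{(j!)^2}\le\exp\big(2\sqrt{xy}\big).\tag{3}
$$

The next lemma is the core of the design.

**Lemma 5.** Let $\beta,\kappa\ge1$. One can compute, in time polynomial in $|E|$ and $\kappa$, positive rational weights $p_e$ that sum to one over the links entering each node $v\neq s$, and such that

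$$
p(Q)\ge\exp\big(-1-2\sqrt{\kappa\beta}\big)\quad\text{for all }Q\in\mathcal Q_\kappa.
$$

*Proof.* Keep a counter $n_e$ for each link, initially zero, and let $n_v$ be the sum of the counters of the links entering $v$. For $t=1,\dots,J$, with $J=\beta^2$, perform the following steps.

1. Set $p^t_e=(n_e+1)/(n_v+d_v)$ for each link $e$, where $v$ is its head.
2. Find a route $Q_t\in\mathcal Q_\kappa$ that minimizes $p^t(Q)$.
3. Increment the counters of the links of $Q_t$.

Return the weights $p^t$ for which $p^t(Q_t)$ is largest. A member of $\mathcal Q_\kappa$ is an alternation of canonical paths and at most $\kappa$ single links. Step 2 is thus a dynamic program over pairs (end node, number of marks), and the algorithm is polynomial.

Multiplying the factors node by node gives, in terms of the final counters,

$$
\prod_{t=1}^J\frac1{p^t(Q_t)}=\prod_{v\ne s}\binom{n_v+d_v-1}{d_v-1}\frac{n_v!}{\prod_{e\text{ entering }v}n_e!}.\tag{4}
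$$

The binomial coefficient at $v$ is at most $(J+1)^{d_v-1}$, so these coefficients together contribute at most $(J+1)^\beta$.

Let $n_{v,1},\dots,n_{v,d_v}$ be the counters of the links entering $v$, and let $S_{v,j}=\sum_{l<j}n_{v,l}$. By (3), the multinomial coefficient at $v$ satisfies

$$
\prod_{j=2}^{d_v}\binom{S_{v,j}+n_{v,j}}{n_{v,j}}\le\exp\Big(2\sum_{j=2}^{d_v}\sqrt{n_{v,j}S_{v,j}}\Big).
$$

There are exactly $\beta$ pairs $(v,j)$ with $2\le j\le d_v$. The sum of $n_{v,j}S_{v,j}$ over these pairs counts the triples $(t,t',v)$ such that $t<t'$ and $Q_t,Q_{t'}$ merge at $v$. By Lemma 4(ii) it is at most $2\kappa\binom J2\le\kappa J^2$.

By the Cauchy–Schwarz inequality, (4) is at most $(J+1)^\beta\exp(2J\sqrt{\kappa\beta})$. Hence some $t$ satisfies

$$
p^t(Q_t)\ge(\beta^2+1)^{-1/\beta}\exp\big(-2\sqrt{\kappa\beta}\big).
$$

Since $\beta^2+1\le\exp(\beta)$ and $Q_t$ is a lightest member of $\mathcal Q_\kappa$, the claim follows. ∎

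We can now state the main result.

**Theorem 6.** Let $\beta\ge1$, $r\in\{1,2,\dots,\infty\}$ and $\rho=\min\{r,\beta\}$.

(i) Every MCN of redundancy $\beta$ admits positive rational weights, depending only on $G$ and $r$, such that

$$
\sigma_r\ge\exp\big(-14\sqrt{\rho\beta}\big).
$$

More precisely, for each integer $\ell\ge1$, a randomized algorithm polynomial in $|E|$ and $\log \ell$ returns weights with $\sigma_r\ge\ell^{-1}\exp(-14\sqrt{\rho\beta})$, with probability at least $1-1/(2\ell)$.

(ii) If $\beta\ge2$ and $r\ge2$, there is a topology of redundancy $\beta$, with $n_S=1$, such that for all positive weights and all schedulings

$$
\bar\sigma_r\le2^{-\sqrt{\rho\beta}/8}.
$$

*Proof.* (**design**) Let $\alpha=\exp(-1-2\sqrt{(\rho+1)\beta})$. If $r\le\beta$, take $p$ from Lemma 5 with $\kappa=r+1$. If $r>\beta$, take $p_e=1/d_v$ for the links entering $v$, so that every route has $p(Q)\ge2^{-\beta}\ge\alpha$. In both cases, using Lemma 4(i) in the first, the following holds.

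(∗) If $|f|\le r$ and $e$ lies on a route to $v_i$ that survives $f$, then $e$ lies on such a route $Q$ with $p(Q)\ge\alpha$.

Let $K=\sum_{j\le r}\binom{3\beta+1}j$. For $r\le\beta$, inequality (3) gives $K\le\binom{3\beta+1+r}r\le\exp(4\sqrt{r\beta})$. For $r>\beta$ we have $K\le2^{3\beta+1}\le\exp(4\beta)$. Thus $K\le\exp(4\sqrt{\rho\beta})$.

Put $M=\ell\beta K^2$. For each merging link, draw $\theta_e$ independently and uniformly from $\{j/(\beta M):0\le j<M\}$, and set $w_e=p_e(1+\theta_e)$. All other links keep $w_e=p_e=1$. The $p$-weights of the routes to $v_i$ sum to one, and a route contains at most $\beta$ merging links. Therefore $g_{\varnothing,i}\le(1+1/\beta)^\beta<3$.

Take $f\not\sim f'$ of size at most $r$. Exchanging them if necessary, some route $Q$ to some $v_i$ survives $f$ but not $f'$. If no route to $v_i$ survives $f'$, then $g_{f,i}-g_{f',i}\ge\alpha$ by (∗), for every draw.

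Otherwise, let $e$ be the last link of $Q$ that lies on no route to $v_i$ surviving $f'$. It exists because $Q$ meets $f'$. The head of $e$ is either $v_i$ or the tail of a link on such a route. In both cases a route to $v_i$ surviving $f'$ enters the head of $e$ through another link, so $e$ is a merging link.

Fix all variables except $\theta_e$. Then $g_{f',i}$ is constant, while by (∗) the gain $g_{f,i}$ is affine in $\theta_e$ with slope at least $\alpha$. The $M$ possible values of the difference are spaced by at least $\alpha/(\beta M)$. Hence

$$
\Pr\Big[\,|g_{f,i}-g_{f',i}|<\frac{\alpha}{2\beta M}\Big]\le\frac1M.\tag{5}
$$

We now count the polynomials $g_{f,i}-g_{f',i}$, in the variables $\theta$, that arise in this second case. Let $v$ be the first merging node met when walking backwards from $v_i$, possibly $v_i$ itself. The links from $v$ to $v_i$ have weight one. They belong to neither $f$ nor $f'$, since each configuration leaves a route to $v_i$.

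Thus $g_{f,i}$ is the total weight of the paths from $s$ to $v$ that avoid $f$, and likewise for $f'$. This polynomial depends only on which chains of Lemma 1(ii) are met, so for each $v$ there are at most $K$ possibilities. Up to sign, there are at most $\beta K^2/2$ differences.

By (5), with probability at least $1-1/(2\ell)$ all of them have modulus at least $\alpha/(2\beta M)$. In that event

$$
\sigma_r\ge\frac{\alpha}{6\ell\beta^2K^2}\ge\frac1\ell\exp\big(-14\sqrt{\rho\beta}\big).
$$

The last step uses $\rho+1\le2\rho$, $\ 1+\ln(6\beta^2)\le3\sqrt\beta$ and $2\sqrt2+8+3<14$.

(**optimality**) We construct two graphs $X_n$ and $Y_n$. Both contain the following.

- A grid with nodes $(j,l)$, $1\le j,l\le n$, and links $(j,l)\to(j,l+1)$ and $(j,l)\to(j+1,l)$.
- Four paths $x_n\to\dots\to x_1$, $\ x'_n\to\dots\to x'_1$, $\ t_n\to\dots\to t_1$ and $t'_n\to\dots\to t'_1$.
- For each $j$, the links $x_j\to(j,1)$, $\ (j,n)\to t_j$, $\ x'_j\to(1,j)$ and $(n,j)\to t'_j$.
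- The links $v_{\rm in}\to x_n$ and $t'_1\to v_{\rm out}$.

The graph $X_n$ also has the links $v_{\rm in}\to x'_n$ and $t_1\to v_{\rm out}$. The graph $Y_n$ has instead $x_1\to x'_n$ and $t_1\to t'_n$. Both graphs are acyclic, with redundancy $n^2+2n-1\le2n^2$.

The *$j$-th row path* is the unique path from $v_{\rm in}$ to $v_{\rm out}$ that enters the grid from $x_j$ and leaves it to $t_j$. The *$j$-th column path* is defined in the same way with $x'_j$ and $t'_j$. We use three facts.

*Fact 1. For any weights, some row or column path carries at most a fraction $2^{-n}$ of the total weight from $v_{\rm in}$ to $v_{\rm out}$.*

Let $W(v)$ be the total weight of the paths from $v_{\rm in}$ to $v$. For $e=(v,v')$ put $\pi_e=w_eW(v)/W(v')$. These numbers sum to one over the links entering any node, and the fraction carried by a path is the product of its $\pi_e$.

Each grid node has exactly two incoming links, one on a row path and one on a column path. The product of their $\pi_e$ is at most $1/4$. The product of the $2n$ fractions is therefore at most $4^{-n^2}$, which proves the fact.

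*Fact 2. In $X_n$, each row or column path is the only survivor of some set of at most four failures.*

Fail $v_{\rm in}\to x'_n$ and $t'_1\to v_{\rm out}$, together with $x_j\to x_{j-1}$ if $j>1$ and $t_{j+1}\to t_j$ if $j<n$. A surviving path enters the grid from some $x_{l}$ with $l\ge j$ and leaves it to some $t_{l'}$ with $l'\le j$. The row index cannot decrease, so it is the $j$-th row path. Columns are symmetric.

*Fact 3. In $Y_n$, for each row or column path there are $f\subset f'$, with $|f|=1$ and $|f'|=2$, such that it is the only path surviving $f$ but not $f'$.*

For row $j$, let $f$ consist of the link that leaves $x_j$ without entering the grid, and obtain $f'$ by adding $(j,n)\to t_j$. A path surviving $f$ but not $f'$ enters the grid from some $x_l$ with $l\ge j$ and leaves it to $t_j$, so $l=j$.

For column $j$, let $f$ consist of the link that enters $t'_j$ from outside the grid, and obtain $f'$ by adding $x'_j\to(1,j)$. A path surviving $f$ but not $f'$ enters the grid from $x'_j$ and leaves it to some $t'_l$ with $l\le j$, so $l=j$.

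Now let $G_{\mathcal R}$ be one link. We form $G_{\mathcal O}$ as a series connection of the graphs specified below. We bring its redundancy up to exactly $\beta$ by appending pairs of parallel two-hop paths, in which no failure occurs. Fractions of the total weight multiply in a series connection.

If $\rho<4$, take one copy of $Y_n$ with $n=\lfloor\sqrt{\beta/2}\rfloor$, so that $n\ge\sqrt{\beta/8}\ge\sqrt{\rho\beta}/8$. Facts 1 and 3 give $f\not\sim f'$, of size at most two, such that $\Gamma_{f,1}-\Gamma_{f',1}$ has nonnegative coefficients whose sum is at most $2^{-n}g_{\varnothing,1}$. Thus $\bar\sigma_r\le2^{-n}$ for every scheduling.

If $\rho\ge4$, take $h=\lfloor\rho/4\rfloor\ge\rho/8$ copies of $X_n$, with $n=\lfloor\sqrt{\beta/(2h)}\rfloor\ge1$. By Facts 1 and 2, some $f$ with $|f|\le4h\le r$ leaves at least one route and has $\|\Gamma_{f,1}\|_1\le2^{-hn}g_{\varnothing,1}$. Let $f'$ consist of the two links leaving the first node of $G_{\mathcal O}$, so that no route survives $f'$. Then $\bar\sigma_r\le2^{-hn}$, and $hn\ge\frac12\sqrt{h\beta/2}\ge\sqrt{\rho\beta}/8$. ∎

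Theorem 6 gives the order of the exponent for every $r\ge2$; we have not optimized the constants. It also bears on the question of secure links in [1]. Declaring links secure only removes configurations, so part (i) remains valid. For $\rho\geq4$, the proof of part (ii) uses failures only among $4hn\le\sqrt{2\rho\beta}$ links, and securing all the others does not improve the bound.

### C. Any number of failures

When $r=\infty$, the margin can be estimated for each network individually. The following theorem shows that the tree condition of [1] is the first case of a scale indexed by $\beta$.

**Theorem 7.** (i) If $G$ is a tree, then $\sigma_\infty=1$ for all weights. Otherwise $\bar\sigma_\infty\le1/2$ for all weights and schedulings.

(ii) For every MCN with $n_S=1$,

$$
\exp(-14\beta)\le\sup_w\sigma_\infty\le\frac1{2^{\beta+1}-1}.
$$

If the scheduling is ordered, the same bounds hold for $\bar\sigma_\infty$.

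*Proof.* (i) In a tree each terminating node has exactly one route, so inequivalent configurations differ at some $v_i$ by the whole gain. If $G$ is not a tree, some $v_i$ has at least two routes. Let $Q$ be the lightest of them, and compare $f=E\setminus Q$ with $f'=E$.

(ii) The lower bound follows from part (i) and Theorem 6(i). For the upper bound, consider the polytope of nonnegative unit flows from $s$ to $v_1$. It is the convex hull of the incidence vectors of the routes. The flow equations define an affine space of dimension $\beta$, which contains a strictly positive point, so the polytope has dimension $\beta$.

Every face is obtained by setting the flow to zero on some $f\subseteq E$, and is then the convex hull of the routes surviving $f$. Different faces thus give inequivalent configurations. A polytope of dimension $\beta$ has at least $2^{\beta+1}$ faces, including itself and the empty face [19]. Hence there are at least $2^{\beta+1}$ classes. Their normalized gains lie in $[0,1]$, and two of them are within $1/(2^{\beta+1}-1)$ of each other.

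For an ordered scheduling all routes have the same delay, so $\bar\sigma_\infty=\sigma_\infty$. ∎

**Corollary 8.** Let any topology and scheduling be given, with constant substitutes and no noise. There are weights for which every configuration of failures in $G_{\mathcal R}$ and $G_{\mathcal O}$ can be identified if and only if $P_T\ne0$. In that case one test suffices.

*Proof.* Sufficiency follows from Theorems 6(i) and 7(i) and Proposition 2(i). If $P_T=0$, then from rest and with zero substitutes the outputs vanish for all configurations. ∎

The decision rule of Proposition 2 examines $O(|E|^r)$ candidates, which is polynomial only for fixed $r$. The last theorem gives closed-form weights that need no search, at the price of a higher precision.

**Theorem 9.** Let $\beta\ge1$ and $B=2^{\beta+1}$, and let $e_1,\dots,e_m$ be the merging links. Set $w_{e_j}=1+B^{-(m+j)}$, and give all other links weight one. Then every configuration $f$ can be identified in polynomial time from estimates of the normalized gains $g_{f,i}/g_{\varnothing,i}$ whose errors are smaller than $2^{-(\beta+1)(4\beta+1)-2}$.

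*Proof.* Fix $i$. Let $N_0$ be the number of routes to $v_i$ that survive $f$, and let $N_j$ be the number of these that use $e_j$. By Lemma 1(i), all these numbers are at most $2^\beta<B$, and each route has at most $\beta$ merging links. Expanding the route weights gives

$$
g_{f,i}=N_0+\sum_{j=1}^mN_jB^{-(m+j)}+R,\qquad0\le R\le2^\beta\cdot2^\beta B^{-2m-2}=\tfrac14B^{-2m}.
$$

In particular $g_{\varnothing,i}\le2^\beta+1\le B$. Since $m\le2\beta$, the assumed accuracy determines $g_{f,i}$ with error smaller than $\frac14B^{-2m}$.

Multiply this estimate by $B^{2m}$ and round to the nearest integer. The result is $N_0B^{2m}+\sum_jN_jB^{m-j}$, and its digits in base $B$ give all the $N_j$.

If $N_0=0$, no route to $v_i$ survives. Otherwise walk backwards from $v_i$. At a merging node, follow the incoming links $e_j$ with $N_j>0$. At any other node except $s$, follow the only incoming link. The links visited are exactly those on surviving routes to $v_i$, and their union over $i$ determines the class of $f$. ∎

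Multi-path routing is thus compatible with identifying permanent link failures on both sides of the plant, and its cost is measurement precision. For constant positive weights and $r\geq2$, that cost has worst-case order $\sqrt{\beta\min\{r,\beta\}}$ bits. We do not know whether this precision can be combined with a decision rule that is polynomial for unbounded $r$.
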